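# What one appointment slot can change: returns to capacity in community-based chronic care

Claude

*Autonomous unpublished manuscript*

This paper studies the chronic care model of Deo et al. (2013), in which $C$ appointment slots per period are divided among $I$ identical patients whose health is observed only at visits. We assume triangular, stochastically monotone progression and treatment matrices, start all patients in the worst state, and measure the long-run average health gain. With four health states and any $C<I$, adding one slot, or pooling two identical schools, can multiply the optimal gain by a factor arbitrarily close to $I/C$. No model allows a larger factor, and $I/C$ is also the exact worst-case gap of Whittle's relaxation. Four is the smallest number of states for which this gap is unbounded: with at most three states it is at most 135, for all $I$ and $C$. For the myopic heuristic, one slot can have the opposite effect. For every $k$ there is an eight-state model with $2k+2$ patients in which the heuristic is almost optimal with $k$ slots and gains almost nothing with $k+1$.

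Key words: capacity allocation, chronic disease, pooling, restless bandits, scheduling anomalies

---

## 1. Introduction

Deo et al. (2013) combine a Markov model of disease progression with a limit on appointments. They prove that a myopic rule is optimal with two health states, and they partly characterize the optimal policy under perfect treatment. In experiments with four health states, the rule has an average optimality gap of 0.4%, and the gap shrinks as capacity grows.

These findings leave little room for improvement within a fixed allocation of slots. We ask how much can be gained by changing that allocation slightly, and whether the favorable effect of capacity on the heuristic can be made a theorem. Our results concern the long-run gain of an initially untreated population, under the monotonicity assumptions of §4.

We make three contributions. First, with at most three health states, simple policies earn a constant fraction of Whittle's upper bound. Hence the benefit of pooling is bounded, and returns to capacity are at most linear up to a constant.

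Second, both conclusions fail with four states, by the largest possible margin. For any prescribed $k$, an optimal policy with $k$ slots may keep only about $k$ patients healthy, while $k+1$ slots keep almost everyone healthy. With more states, the same happens for a disease that progresses in continuous time.

Third, one additional slot can move the optimality gap of the myopic heuristic from almost 0% to almost 100%.

We describe the practical setting in §2, earlier work in §3, and the model in §4. The optimal policy is treated in §5 and the myopic policy in §6. Open questions are in §7, and the proofs are in the Appendix.

## 2. Capacity in community-based programs

The program studied by Deo et al. sends vans to schools. Their model fixes the number of slots at each school, and they name allocation across locations as an open direction. They also report that the program had to give up one of its three vans.

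A provider in this position needs to know what a marginal slot is worth and what is lost by serving schools separately. It also needs to know whether its scheduling rule will make good use of restored capacity. Their Observation 2 gives numerical evidence that the myopic heuristic does. (Section and result numbers from that paper refer to the manuscript version.)

## 3. Literature review

Three streams of work are relevant.

**Approximation of restless bandits.** The closest work is Guha et al. (2010). They obtain a factor of 2 against the relaxation of Whittle (1988) for a class in which the probabilities of changing state are separable and nondecreasing in the time since the last play. Three-state progressive diseases are generally outside that class, because the probability of finding the middle state can rise and then fall.

Guha et al. also use identical arms to show that the gap is unbounded without separability. Our four-state example is in the same spirit. Their framework allows transition probabilities to be prescribed separately for each waiting time, whereas ours must all come from two monotone triangular matrices. Under this restriction we find the exact number of states at which the gap becomes unbounded, and its exact size from that number on, at every capacity.

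**Large systems and pooling.** Economies of scale in queues are classical (Smith and Whitt 1981). For a fixed arm, Whittle's relaxation becomes tight, under suitable conditions, as population and capacity grow together (Weber and Weiss 1990, Gast et al. 2021). Our example shows that this convergence is not uniform over four-state diseases. Weber and Weiss (1990, 1991) also find a boundary between three and four states. Theirs concerns the stability of an index policy with fully observed arms, while ours concerns the best possible policy.

**Heuristics and anomalies.** Myopic and Whittle index policies can perform poorly with heterogeneous arms (Guha et al. 2010, Ghosh et al. 2022). Niño-Mora and Pellitero García (2026) give numerical examples for the myopic rule in treatment adherence. Extra resources can hurt list scheduling (Graham 1969) and FIFO paging (Bélády et al. 1969), the latter by an unbounded factor (Fornai and Iványi 2010). Theorem 3 gives an anomaly of this kind for identical patients whom treatment never harms.

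## 4. Model

### 4.1. Patients

Health states are $0,\dots,K$, from best to worst. In each period the provider chooses whom to visit on the basis of earlier diagnoses, possibly with randomization. Each visited patient is diagnosed and then makes a transition according to the treatment matrix $Q$. Every patient then makes a transition according to the progression matrix $P$. Transitions are independent across patients, and only the diagnoses are observed.

Throughout, a *model* satisfies the following conditions.

1. $P$ is upper triangular and $Q$ is lower triangular.
2. Both are stochastically monotone: their rows increase in first order stochastic dominance.
3. The quality of life scores satisfy $b_0\ge\dots\ge b_K=0$.

Deo et al. impose the first condition in their calibration. The second implies the ordering hypotheses of their Proposition 2.

### 4.2. Capacity and gain

All patients are known to start in state $K$. A patient who begins a period in state $x$ earns $b_x$. Without visits the reward is zero, so all reward is gain over no treatment.

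For $1\le C\le I$, let $V_T$ be the optimal expected undiscounted reward over $T$ periods with at most $C$ visits per period, and define
$$G(I,C)=\limsup_{T\to\infty}V_T/T .$$
Define $F(I,C)$ in the same way, requiring only that the expected total number of visits be at most $CT$. This is Whittle's relaxation, and $F/G$ is its *gap*. If $S$ identical schools pool their slots, their gain per school is $G(SI,SC)/S$.

**Proposition 1.** *Let $g$ be the long-run gain of one patient who is visited in every period. For $C\le C'\le I$ and $S\ge1$,*
$$Cg\le G(I,C)\le F(I,C)\le Ig,$$
$$G(I,C')\le \frac{C'}{C}F(I,C),\qquad G(SI,SC)\le S\,F(I,C).$$

Thus neither extra slots nor pooling can multiply the gain per school by more than $I/C$.

## 5. Analysis of the optimal policy

### 5.1. At most three health states

**Theorem 1.** *In every model with at most three health states, $F(I,C)\le135\,G(I,C)$ for all $1\le C\le I$.*

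Together with Proposition 1, this gives the following.

**Corollary 1.** *With at most three health states, for $C\le C'\le I$ and $S\ge 1$,*
$$G(I,C')\le135\,\frac{C'}{C}\,G(I,C),\qquad G(SI,SC)\le135\,S\,G(I,C).$$

The proof gives each slot its own roster of patients and uses one of four simple rules. It measures illness by the expected number of consecutive visits needed to reach state 0. In these units, delay creates extra work only when a patient in state 1 goes unseen. Even the relaxation incurs this cost, since it must first discover the patient. We show that queueing adds only a comparable cost on a suitably small roster. The constant has not been optimized.

### 5.2. Four or more health states

Fix an integer $k\ge1$. For small $\theta>0$, put
$$q=\theta^{k+1},\qquad a=\theta^{k+2},\qquad \eta=qa/\sqrt\theta,$$
$$P=\begin{bmatrix}1-a&a&0&0\\0&1-q&q&0\\0&0&0&1\\0&0&0&1\end{bmatrix},\qquad
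Q=\begin{bmatrix}1&0&0&0\\q&1-q&0&0\\q&1-q&0&0\\\eta&0&0&1-\eta\end{bmatrix}.\tag{1}$$
These matrices satisfy the conditions of §4.1, since $\eta\le q$.

State 1 is a long episode of instability. State 2 is a crisis that must be caught at once, and recovery from state 3 is very slow. An unstable patient therefore needs a visit in every period. Each patient is unstable for a fraction of about $\theta$ of the time, so $C+1$ episodes overlap with probability of order $\theta^{C+1}$. We have placed $\eta$ between the resulting rates of decline for $C=k$ and $C=k+1$.

**Theorem 2.** *In model (1), for any scores with $b_0=1$ and any $1\le C\le I$, as $\theta\to0$,*
$$G(I,C)=\begin{cases}C+O(\sqrt\theta)&\text{if }C\le k,\\ I-O(\sqrt\theta)&\text{if }C>k.\end{cases}$$
*The implied constants depend only on $I$ and $k$. The same conclusion holds for a family in which $P$ is the one-period transition matrix of a continuous-time pure birth process and the number of states depends on $\theta$.*

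**Corollary 2.** *Let $1\le C<I$. Over four-state models with positive gain, each of the ratios*
$$\frac{G(I,C+1)}{G(I,C)},\qquad\frac{G(2I,2C)}{2\,G(I,C)},\qquad\frac{F(I,C)}{G(I,C)}$$
*has supremum exactly $I/C$. No model with more states exceeds this value.*

Taking $k=SC$ shows that the benefit of pooling can also appear at any prescribed scale. The gain per school is then about $C$ when up to $S$ schools are pooled, and about $I$ when $S+1$ are pooled.

## 6. Myopic policy

The heuristic of Deo et al. gives a patient whose state has distribution $\pi$ the index $\pi(QP-P)b$, and visits the $C$ patients with the largest indices. Let $G_{\rm myo}(I,C)$ be the limit superior of its expected average gain. With two states the heuristic is optimal by their Theorems 1 and 4, so capacity cannot hurt it.

**Theorem 3.** *For all integers $L,I\ge2$ and every $\varepsilon\in(0,1)$, there is a model with $2L+4$ states and $b_0=1$ such that $G(I,C)\ge I-\varepsilon$ for every $C$ and, under any tie-breaking rule,*
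$$G_{\rm myo}(I,C)\ge I-\varepsilon\quad\text{if }C<I/L,\qquad
G_{\rm myo}(I,C)\le\varepsilon\quad\text{if }I/L\le C\le I/2 .$$

All gains lie in $[0,I]$, so the drop is as large as possible. With $L=2$ and $I=2k+2$, it occurs between $k$ and $k+1$ slots in an eight-state model. With $L=5$ and $I=50$, the heuristic is almost optimal with up to 9 slots and almost useless with 10 to 25.

In the construction, lasting improvement requires visits in two consecutive periods. The heuristic schedules such a pair after it discovers a crisis. With enough capacity it prevents all crises by rotating through the patients, and lasting improvement stops.

## 7. Conclusion and future work

Within the monotone progressive model, three health states limit the value of flexible capacity to a constant factor. Four states allow the full factor $I/C$. The structural assumptions also do not ensure that the myopic heuristic benefits from capacity. Guarantees that exclude these examples need further assumptions, for instance on the transition probabilities.

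Our examples use very small probabilities and long horizons, and they do not contradict the 24-month experiments of Deo et al. We have not determined the best constant in Theorem 1 or the fewest states needed for Theorem 3. We also leave open whether continuous-time progression with a fixed number of states always has a bounded gap.

## References

L. Bélády, R. Nelson, and G. Shedler. An anomaly in space-time characteristics of certain programs running in a paging machine. *Communications of the ACM*, 12(6):349–353, 1969.

S. Deo, S. Iravani, T. Jiang, K. Smilowitz, and S. Samuelson. Improving health outcomes through better capacity allocation in a community-based chronic care model. *Operations Research*, 61(6):1277–1294, 2013. Manuscript version: *Improving access to community-based chronic care through improved capacity allocation*.

P. Fornai and A. Iványi. FIFO anomaly is unbounded. *Acta Universitatis Sapientiae, Informatica*, 2(1):80–89, 2010.

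N. Gast, B. Gaujal, and C. Yan. LP-based policies for restless bandits: necessary and sufficient conditions for (exponentially fast) asymptotic optimality. arXiv:2106.10067, 2021.

A. Ghosh, D. Nagaraj, M. Jain, and M. Tambe. Indexability is not enough for Whittle: improved, near-optimal algorithms for restless bandits. arXiv:2211.00112, 2022.

R. Graham. Bounds on multiprocessing timing anomalies. *SIAM Journal on Applied Mathematics*, 17(2):416–429, 1969.

S. Guha, K. Munagala, and P. Shi. Approximation algorithms for restless bandit problems. *Journal of the ACM*, 58(1), 2010. arXiv:0711.3861.

J. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49:315–324, 1962.

J. Niño-Mora and Á. Pellitero García. A belief-state restless bandit model for treatment adherence: Whittle indexability via partial conservation laws. arXiv:2601.06976, 2026.

D. Smith and W. Whitt. Resource sharing for efficiency in traffic systems. *Bell System Technical Journal*, 60(1):39–55, 1981.

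R. Weber and G. Weiss. On an index policy for restless bandits. *Journal of Applied Probability*, 27:637–648, 1990. Addendum, *Advances in Applied Probability*, 23:429–430, 1991.

P. Whittle. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability*, 25A:287–298, 1988.

## Appendix

*Averages* and *rates* are limits of $T^{-1}\sum_{t\le T}\mathbb E[\,\cdot\,]$ along a subsequence of horizons on which the quantities in use converge. We write $\bar{\mathbb E}$ and $\bar{\mathbb P}$ for such limits. A bounded quantity has average increment zero. In particular, entries into a set of states and exits from it have equal rates.

### A. Proof of the result in Section 4

**Proof of Proposition 1.** Generate each transition by applying the inverse distribution function of the relevant row to a uniform variable, with one variable for each patient, period and matrix. The resulting maps are nondecreasing in the state, and the treatment map never increases the state. By induction, a patient who is always visited is never worse off than under any other schedule. Hence $F\le Ig$. Visiting the same $C$ patients forever gives $G\ge Cg$, and $G\le F$ holds by definition.

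The relaxation may run a $C'$-slot policy with probability $C/C'$ and otherwise visit nobody. It may also place the real school in a uniformly random position among $S$ schools, simulate the others, and follow a pooled policy. These two constructions give the remaining inequalities. ∎

### B. Proofs of the results in Section 5.1

Write
$$P=\begin{bmatrix}1-a-c&a&c\\0&1-d&d\\0&0&1\end{bmatrix},\qquad
Q=\begin{bmatrix}1&0&0\\q&1-q&0\\u&w&1-u-w\end{bmatrix}.$$
Monotonicity gives $c\le d$ and $u\le q$. A two-state model is the case $a=w=0$, $d=1$, $q=u$, in which state 1 is unreachable.

Let $M=\lfloor I/C\rfloor$. We can run $C$ copies of any single-slot policy on disjoint rosters of at most $M$ patients. It therefore suffices to find such a policy with gain at least $F/(135C)$.

Take a sequence of horizons and relaxed policies attaining $F$. Let $CY$ and $CY'$ be their average numbers of patients in states 0 and 1 just after the treatment step. With $b'=Pb$, we have $b'_0\ge b'_1\ge b'_2=0$ and
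$$F/C=b'_0Y+b'_1Y',\qquad Y,Y'\le I/C\le2M.\tag{2}$$

**Lemma 1.** *Some single-slot policy on $M$ patients gains at least $b'_1Y'/3$.*

*Proof.* Assume $Y'>0$, so that $u+w>0$. Balancing entries into and exits from state 2 in the relaxation gives $dY'\le u+w$.

Visit a uniformly random patient in each period, and let $z$ be the average number outside state 2 after treatment. Exits from state 2 have rate at least $(u+w)(1-z/M)$. Entries have rate at most $dz$, since $c\le d$. Thus
$$1\le z\Big(\frac1M+\frac d{u+w}\Big)\le\frac{3z}{Y'}.$$
The gain is at least $b_1'z$. ∎

It remains to recover a fraction of $Y$, so assume $Y>0$. State 0 is then reachable from state 2. Hence $u>0$ or $w(1-d)q>0$, and in either case $q>0$.

For $x=1,2$, let $\tau_x<\infty$ be the expected number of consecutive visits, starting in state $x$, until treatment produces state 0. Put $\Delta=\tau_2-\tau_1$ and $A=a\tau_1+c\tau_2$. Conditioning on the first period gives
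$$q\tau_1=1+(1-q)d\Delta,\qquad u\tau_2+w(1-d)\Delta=1.\tag{3}$$
We have $\Delta\ge0$, since otherwise (3) gives $q\tau_1\le1\le u\tau_2\le q\tau_2$, a contradiction.

For any policy, define:

- $H$, the average number of patients in state 0 after treatment;
- $s$, the rate of visits that diagnose state 1 or 2;
- $W$, the average number of patients who begin a period in state 1 and are not visited in it.

**Lemma 2.** *Every policy satisfies*
$$s=AH+d\Delta W.\tag{4}$$
*Moreover, for every integer $j$ with $0\le j\le Y$,*
$$AY+a\Delta\,(Y-j)\big(1-(1-d)^j\big)\le1.\tag{5}$$

*Proof.* Give states $0,1,2$ the potentials $0,\tau_1,\tau_2$ at the start of a period. A patient's expected change in potential over the period is the sum of three terms:

- $-1$ if she is visited in state 1 or 2;
- $d\Delta$ if she is unvisited in state 1;
- $A$ times the probability that she is in state 0 after the treatment step.

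Averaging gives (4).

In the relaxation, count the pairs (patient, $t$) such that the patient is in state 0 after treatment in period $t$ and has no visit in periods $t+1,\dots,t+j$. Each visit excludes at most $j$ pairs, so these pairs have rate at least $C(Y-j)$.

Given the past, the time of her next visit is independent of her unobserved transitions. For each such pair and each $i\le j$, with probability $a(1-d)^{i-1}$ she enters state 1 at $t+1$ and is still there at $t+i$. No unvisited period is counted twice, because $t$ is her most recent period in state 0. Therefore
$$dW\ge Ca(Y-j)\big(1-(1-d)^j\big).$$
Substitute this into (4), with $H=CY$ and $s\le C$. ∎

Call a patient *flagged* if her last diagnosis was state 1. The *screening policy* on $m$ patients tosses a fair coin in each period. On heads it visits a uniformly random patient. On tails it visits a flagged patient, if there is one. We analyze it by a second-moment drift argument, as in Kingman (1962).

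**Lemma 3.** *Let $\lambda=am+w(1-d)$ and $\sigma=1+1/q$. If $\sigma\lambda\le1/16$, the screening policy has $W\le3\lambda(m+\sigma)$.*

*Proof.* An *arrival* occurs when a patient progresses from 0 to 1, or is treated from 2 to 1 and stays there at the next progression step. Let $B$ be the number of arrivals in a period. Given the current states and the action, $B$ is a sum of independent indicators with total mean at most $\lambda$. Its second moment is thus at most $\lambda(1+\lambda)$.

Let $U$ be the number of unflagged patients in state 1. A patient joins this group only by an arrival, and each member leaves it with probability at least $1/(2m)$ per period. Hence $\bar{\mathbb E}U\le2m\lambda$.

At the start of a period, give weight $\sigma$ to each patient in state 1 and weight 1 to each other flagged patient. Let $Z$ be the total weight. Put $D=1/q$ if the visited patient is treated from 1 to 0, put $D=1$ if she is flagged and not in state 1, and put $D=0$ otherwise.

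Then $0\le D\le Z$, and the next total weight satisfies $Z^+\le Z-D+\sigma B$. Consequently
$$(Z^+)^2\le Z^2-ZD+2\sigma ZB+\sigma^2B^2 .$$
When someone is flagged, $D$ has conditional mean at least $1/2$. Averaging gives
$$\bar{\mathbb E}[Z;\ \text{someone is flagged}]\le4\sigma\lambda\,\bar{\mathbb E}Z+2\sigma^2\lambda(1+\lambda).$$
When nobody is flagged, $Z=\sigma U$. Since $\sigma\ge2$ implies $\lambda\le1/32$, we obtain
$$W\le\frac{\bar{\mathbb E}Z}{\sigma}\le\frac{2m\lambda+2\sigma\lambda(1+\lambda)}{1-4\sigma\lambda}\le3\lambda(m+\sigma).\qquad∎$$

**Proof of Theorem 1.** We find a single-slot policy with $H\ge Y/132$. By (2), the better of this policy and the one in Lemma 1 then gains at least $F/(135C)$. Note that $AY\le1$ by (5).

*Case (a): $Y\le128$.* Visit one patient in every period. Then $W=0$, so $s=AH$. Also $1-s\le H$. Hence $1\le(A+1)H\le(1+Y)H/Y$, and $H\ge Y/129$.

*Case (b): $a\Delta Y\le64$.* Use $M$ patients. Keep visiting the same patient until she is diagnosed in state 0, and then draw the next patient uniformly from the whole roster.

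Each spell of unvisited periods in state 1 begins with a transition from 0 to 1. Hence $dW\le aH$, and (4) gives $s\le(A+a\Delta)H\le65H/Y$.

Draws occur at rate $1-s$. Those that find state 0 have rate at most $H/M$, and the rest count toward $s$. Therefore
$$1\le2s+H/M\le132H/Y .$$

*Case (c): $Y>128$ and $a\Delta Y>64$.* Take $j=\lfloor Y/2\rfloor\ge63Y/128$ in (5). Since $1-(1-d)^j\ge jd/(1+jd)$,
$$a\Delta\,\frac Y2\cdot\frac{jd}{1+jd}\le1 .$$
This gives first $jd\le1/31$ and then
$$ad\Delta\le\frac{32}{31}\cdot\frac{2}{Yj}\le\frac5{Y^2}.\tag{6}$$

Let $\mu=Y/64>2$, and run the screening policy on $m=\lfloor\mu\rfloor\le M$ patients. Then $m\ge2\mu/3$, $m+2\le2\mu$, and $a\tau_1\mu\le A\mu\le1/64$.

By (3), $w(1-d)\le1/\Delta<a\mu$, so $\lambda\le2a\mu$. Also by (3), $\sigma\le2\tau_1$ and $d\Delta\sigma\le2d\Delta+\tau_1$. In particular $\sigma\lambda\le1/16$. Lemma 3 and (6) now give
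$$d\Delta W\le6a\mu\big[d\Delta(m+2)+\tau_1\big]\le12\,ad\Delta\,\mu^2+\frac6{64}\le\frac7{64}.$$
As $AH\le A\mu\le1/64$, identity (4) yields $s\le1/8$. The random visits alone give $s\ge(1-H/m)/2$. Hence $H\ge3m/4\ge Y/128$. ∎

### C. Proofs of the results in Section 5.2

We treat both families in Theorem 2 together. Call states $1,\dots,K-1$ *ill*. An *onset* is a transition out of state 0, and a *decline* is a transition into $K$ from another state.

In both families, treatment sends an ill patient to 0 with probability $q$ and to 1 otherwise. It sends a patient in $K$ to 0 with probability $\eta$ and otherwise leaves her in $K$. We use only the following properties of $P$.

- **(P1)** $P_{00}=1-a$.
- **(P2)** $(P^2)_{xK}\ge q/56$ for every ill state $x$.
- **(P3)** For $x\in\{0,1\}$ we have $P_{xK}\le qa$ and, for all $j\ge1$,
$$(P^{j+1})_{xK}-(P^j)_{xK}\le2q\sum_{y\text{ ill}}(P^j)_{xy}+qa.$$

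For matrix (1), the difference in (P3) equals $q(P^{j-1})_{x1}\le q\sum_{y\text{ ill}}(P^j)_{xy}$. The other claims are immediate.

For the continuous-time family, take a pure birth process on $0,\dots,K=m+2$. Its rate is $-\log(1-a)$ in state 0, $q$ in state 1, and $2m/3$ in each of the states $2,\dots,m+1$. Its transition matrix is upper triangular and stochastically monotone, and (P1) holds.

The time $D$ from state 2 to $K$ is Erlang with mean $3/2$. By the law of large numbers, we can choose $m$ so that $\mathbb P(D\le1)\le a$. Monotonicity and Markov's inequality give (P2):
$$(P^2)_{xK}\ge(1-e^{-q/4})\,\mathbb P(D\le7/4)\ge q/56.$$

From state 0 or 1, a decline within one period has probability at most $q\,\mathbb P(D\le1)\le qa$. Starting from either state, let $p(t)$ be the probability of being in state 1 at time $t$. Since $p(j-t)\le e^{qt}p(j)$, the probability of being in $\{2,\dots,m+1\}$ at time $j$ is
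$$\int_0^jq\,p(j-t)\,\mathbb P(D>t)\,dt\le p(j)\,(\mathbb Ee^{qD}-1)\le2q\,p(j).$$
The last step uses $\mathbb Ee^{qD}\le(1-3q/2)^{-1}$ and $q\le1/6$. This proves (P3).

**Lemma 4.** *If $C\le k$, then $G(I,C)\le C+O(\sqrt\theta)$.*

*Proof.* Give each patient two independent coins in each period. The *cure coin* succeeds with probability $q$ and is used if she is treated while ill. The *onset coin* succeeds with probability $a$ and is used if she is in state 0 at the progression step. All other transitions use separate randomness. Let $\ell=\lceil1/q\rceil$.

Consider any policy. Suppose that at least $C+1$ patients are outside $K$ at the start of period $t$, and fix $C+1$ of them. Let $E$ be the event that all their cure coins fail for $3\ell$ periods and that each has a successful onset coin in the first $\ell$ of these periods. Then
$$\mathbb P(E)=\big[(1-q)^{3\ell}\big(1-(1-a)^\ell\big)\big]^{C+1}=\Omega(\theta^{C+1}).$$
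On $E$, all of them are ill throughout the last $2\ell$ periods, unless one has declined.

Split those periods into $\ell$ consecutive pairs. Condition on $E$, on the policy's randomness, and on everything up to the treatment step in the first period of a pair. This determines the schedule for the second period, which omits one of the $C+1$ patients.

If none has declined yet, the omitted patient makes two progression steps from an ill state with no treatment between them. The conditioning does not affect these steps, so by (P2) she declines with probability at least $q/56$. Given $E$, a decline therefore occurs within the $3\ell$ periods with probability at least $1-e^{-1/56}$.

Each decline is preceded by its own exit from $K$, so declines have rate at most $C\eta$. Each decline lies in at most $3\ell$ of the windows above. Summing over $t$ gives
$$\Omega(\theta^{C+1})\;\bar{\mathbb P}(\text{more than }C\text{ patients are outside }K)\le3\ell C\eta=O(\theta^{k+3/2}).$$
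For $C\le k$ this probability is $O(\sqrt\theta)$. The reward in a period is at most the number of patients outside $K$. ∎

**Lemma 5.** *If $C\ge k+1$, then $G(I,C)\ge I-O(\sqrt\theta)$.*

*Proof.* Call a patient *flagged* if her last diagnosis was an ill state. If exactly $k+1$ patients are flagged, visit them. Otherwise visit one uniformly random patient, together with all flagged patients if there are at most $k$. This uses at most $k+1$ slots.

At the start of a period, call a patient *stale* if she is flagged and not ill, and *hidden* if she is ill and not flagged. Onsets have rate at most $Ia$.

*Step 1: stale patients are rare.* A patient becomes stale only when a spell of illness ends, which happens at rate at most $Ia$. Every flagged patient is visited with probability at least $1/I$, and a visit removes a stale flag. Hence $\bar{\mathbb P}(\text{someone is stale})\le I^2a$.

*Step 2: overlapping illnesses are rare.* Let $\pi_j$ be the average probability that exactly $j$ patients are ill. The number ill crosses from at most $j$ to more than $j$ at rate at most $Ia\pi_j+(Ia)^2$.

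Suppose $j+1$ patients are ill and nobody is stale. With probability at least $(q/I)(1-Ia)$, an ill patient is visited and cured and no onset occurs. Balancing the crossings gives
$$\frac qI(1-Ia)(\pi_{j+1}-I^2a)\le Ia\pi_j+(Ia)^2.$$
Thus $\pi_{j+1}\le O(\theta)\pi_j+O(a)$, and $\pi_j=O(\theta^j+a)$. So someone is ill with average probability $O(\theta)$, and at least $k+2$ are ill with average probability $O(a)$.

*Step 3: hidden patients are rare.* A patient becomes hidden only through an onset. She is then visited and flagged with probability at least $1/I$ per period, unless exactly $k+1$ others are flagged. In that exceptional case, someone is stale or at least $k+2$ patients are ill. By Steps 1 and 2, $\bar{\mathbb P}(\text{someone is hidden})=O(a)$.

*Step 4: declines are rare.* If nobody is stale or hidden and at most $k+1$ patients are ill, every ill patient is visited. The average number of unvisited ill patients is therefore $O(a)$.

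By (P3), a visited patient declines with probability at most $qa$. For an unvisited patient last treated $j\ge1$ periods ago, condition on the provider's history and on her state $x\in\{0,1,K\}$ just after that treatment. Her current state then has the law of row $x$ of $P^j$. By (P3), she declines with probability at most $qa$ plus $2q$ times her probability of being ill. A patient who has never been visited is in $K$ and cannot decline. Hence declines have rate $O(qa)$.

*Step 5: few patients are in $K$.* When nobody is flagged, each patient in $K$ leaves it with probability $\eta/I$. Exits from $K$ and declines have equal rates, so
$$\bar{\mathbb E}[\text{number in }K;\ \text{nobody is flagged}]=O(qa/\eta)=O(\sqrt\theta).$$
By Steps 1 and 2, someone is flagged or ill with average probability $O(\theta)$. The average number in state 0 is thus $I-O(\sqrt\theta)$. ∎

**Proof of Theorem 2.** Lemma 5 with $I=C=k+1$ and Proposition 1 give $g\ge1-O(\sqrt\theta)$. Hence $G(I,C)\ge C-O(\sqrt\theta)$ for every $C$. Combine this with Lemmas 4 and 5 and the bound $G\le I$. ∎

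**Proof of Corollary 2.** Proposition 1 bounds each ratio by $I/C$. Take $k=C$ in Theorem 2 and let $\theta\to0$. Then $G(I,C)\to C$, while $G(I,C+1)\to I$ and $G(2I,2C)/2\to I$. Finally, $F(I,C)\ge G(2I,2C)/2$. ∎

### D. Proof of the result in Section 6

**The model.** Put $N=9I^2+L$, $\gamma=1/(8N)$ and $\delta=\varepsilon/(2I)$. A small $\xi\in(0,1/2]$ is chosen below.

A state consists of a class, *mild* or *severe*, and a stage in $\{1,\dots,L+2\}$. Mild states precede severe states, and within a class the states are ordered by stage.

- *Progression* preserves the class. A stage $x\le L$ becomes $x+1$. Stage $L+1$ becomes $L+2$ with probability $\gamma$, which we call a *crisis*, and otherwise stays. Stage $L+2$ stays.
- *Treatment* resets every stage up to $L+1$ to stage 1. It resets stage $L+2$ to stage 1 with probability $1/2$, and otherwise has no effect. A severe patient treated at stage 1 or 2 also becomes mild with probability $\xi$. There are no other changes of class.
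- *Scores.* Let $\phi(x)=1-\gamma(x-1)$ for $x\le L+1$, and $\phi(L+2)=0$. The score at stage $x$ is $\delta\phi(x)$, plus $1-\delta$ if the class is mild.

The scores decrease from 1 to 0, and both matrices are triangular. Comparing consecutive rows shows that both are monotone. At the boundary between the classes, the comparison for $Q$ uses $\xi\le1/2$.

Visiting each patient in turn until she is diagnosed as mild makes everyone permanently mild. So $G(I,C)\ge(1-\delta)I\ge I-\varepsilon$.

**The priorities.** The one-period effect of treatment on $\phi$ is
$$r(x)=\gamma(x-1)\ \ (x\le L),\qquad r(L+1)=(1-\gamma)\gamma L,\qquad r(L+2)=\tfrac12(1-\gamma).$$
This is strictly increasing in $x$. A patient's myopic index is $\delta$ times the expectation of $r$, plus a term in $[0,\xi]$ for the possible change of class.

A patient's *age* is the number of periods since her last visit. Call her *urgent* if she has never been visited or was last diagnosed at stage $L+2$, and *routine* otherwise. For an urgent patient, the expectation of $r$ is at least $(1-\gamma)/4$.

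For a routine patient of age $n$, denote the expectation of $r$ by $f(n)$. Then $f(n)=r(n+1)$ for $n\le L$, and for $n>L$,
$$f(n)=r(L+1)+\big(1-(1-\gamma)^{n-L}\big)\big(r(L+2)-r(L+1)\big).$$
Thus $f$ is strictly increasing, and $f(N)\le\gamma N=1/8<(1-\gamma)/4$. For all sufficiently small $\xi$, the following rule holds.

> $(*)$ A routine patient of age at most $N$ ranks strictly below every urgent patient and every older routine patient.

Call a period *quiet* if no crisis occurs and every treatment at stage $L+2$ succeeds. Given any history, a period is quiet with probability at least $2^{-I}$.

**Lemma 6.** *After any run of $2I$ quiet periods, every patient has been visited during the run, is routine, and is at a stage below $L+2$.*

*Proof.* Call a patient *pending* if she is urgent or has not yet been visited in the run. By $(*)$, pending patients outrank all others. A patient's first visit in the run resets her stage, and she has no later crisis. She therefore stops being pending after at most two visits and does not become pending again. At least one pending patient is visited in each period until none remain. ∎

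**Proof of Theorem 3.**

*Case (a): $2C\le I\le LC$.* Consider a run of $2I+L$ quiet periods. After the first $2I$, everyone is routine, and the heuristic visits the $C$ oldest patients for as long as no crisis occurs.

Under this rule, each patient is visited in every $L$ consecutive periods. Otherwise the $LC$ visits in those periods would go to $LC$ distinct other patients, contradicting $I\le LC$. Also, nobody is visited in two consecutive periods, because at least $I-C\ge C$ patients are older.

A crisis requires a patient to be passed over at age at least $L$. By induction, no crisis ever occurs after the run ends. Every later visit is at an age between 2 and $L$, hence at a stage between 3 and $L+1$. No patient changes class after the run.

The expected time until such a run is completed is at most $T_0=(2I+L)2^{I(2I+L)}$, which does not depend on $\xi$. The expected number of patients who ever become mild is therefore at most $\xi IT_0$. Choosing $\xi\le\varepsilon/(2IT_0)$ gives
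$$G_{\rm myo}(I,C)\le\delta I+\xi IT_0\le\varepsilon .$$

*Case (b): $I>LC$.* Fix a patient $i$ and any history. We prescribe crises and treatment outcomes that lead to a visit to $i$ at stage 2. No crises occur other than those specified.

1. Let $2I$ periods be quiet, and apply Lemma 6.
2. Now let treatments at stage $L+2$ fail. Suppose $j<C$ patients are urgent and at that stage, and the others are routine and below it. By $(*)$, the urgent patients take $j$ slots, and the others share $C-j$ slots, oldest first. Since $I-j>L(C-j)$, within $L$ periods someone is passed over at age at least $L$. Give her a crisis. Within $I$ more periods she is visited and becomes urgent. Repeat until exactly $C$ patients are urgent.
3. These $C$ patients now take all the slots. If $i$ is not among them, wait at most $L$ periods and give $i$ a crisis.
4. Let the next $I+3$ periods be quiet. The urgent patients are reset in the first and are visited at stage 2 in the second. If $i$ is not among them, she is visited within the next $I$ periods and becomes the only urgent patient. She is then visited at stage 2 in the following period.

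This takes at most $2I+C(L+I)+L+I+3\le N$ periods. Everyone is visited in item 1, so all later ages are at most $N$, as the use of $(*)$ requires.

The prescribed outcomes have conditional probability at least $\gamma^{IN}$. Hence, from any history, patient $i$ is mild within $N$ periods with probability at least $\xi\gamma^{IN}$. Almost surely every patient becomes permanently mild, and
$$G_{\rm myo}(I,C)\ge(1-\delta)I\ge I-\varepsilon.\qquad∎$$
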